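\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}

\title{\bf Galton--Watson inequalities in the natural scale for
single-server loss queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $M/M/1/n$ queue, the number of losses during a busy period is
distributed as generation $n+1$ of a geometric Galton--Watson process.
We ask what remains of this for the $GI/GI/1/n$ queue, if the process
must be classical and must grow at the Cram\'er--Lundberg rate of the
queue. We assume Cram\'er's condition and make a change of scale, which
is trivial at load 1. The losses are then comparable with generation
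$n+1$, in the increasing convex or increasing concave order, for all
four combinations of NBU and NWU interarrival and service times. For the
$M/GI/1/n$ queue with NBU service times they lie, in the convex order,
between generations $n$ and $n+1$. For the $M/GI/1/n$ queue with any
sufficiently light-tailed service times they are squeezed exponentially
fast onto a fractional generation $n+c$, with $c$ explicit. For the
$GI/M/1/n$ queue with NBU or NWU interarrival times the comparison holds
in the usual stochastic order.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Our aim is to find a classical Galton--Watson process that bounds the
number $L_n$ of losses during a busy period of the $GI/GI/1/n$ queue and
has the right growth rate in $n$.

For the $M/M/1/n$ queue, $L_n$ is distributed as generation $n+1$ of the
process with geometric offspring whose mean is the load. Abramov
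\cite{A01,A06} showed that this identity becomes a stochastic inequality
when one of the interarrival and service time distributions is NBU and
the other is NWU. His offspring law is determined by a single race
between an interarrival time and a service time, and in general it gives
the wrong rate. For example, in the $M/D/1/n$ queue at load 1 the best
upper bound of \cite{A06} has mean $(\e-1)^n$, whereas $\E[L_n]=1$. For
the $GI/M/1/n$ queue with IHR (DHR) interarrival times and load at most
1, Theorem 4.3 of \cite{A06} gives a second bound. It has the right
rate, but its process is not classical, because the offspring numbers
are dependent.

This suggests the following question. Is there one classical process,
with the right rate, that serves for general interarrival and service
times, and if so, which of its generations corresponds to $L_n$? We show
that there is such a process, provided that the usual stochastic order
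is replaced by convex-type orders. Some such replacement is necessary
(Theorem \ref{th-nogo}).

We use the following notation. The queue has $n\ge0$ waiting places,
besides the place in service. Interarrival and service times are
positive. They are denoted $\tau$ and $\chi$, and have distribution
functions $A$ and $B$, Laplace--Stieltjes transforms $\widehat A$ and
$\widehat B$, and finite means $1/\lambda$ and $1/\mu$. The load is
$\rho=\lambda/\mu$. If a departure and an arrival coincide, the
departure comes first. For the ageing classes and the orders $\le_{st}$,
$\le_{cx}$, $\le_{icx}$ and $\le_{icv}$, see \cite{SS}.

\emph{Cram\'er's condition is assumed throughout the paper}, in the
following form: $\Prob[\tau>\chi]>0$, and if $\rho\ne1$ then
\begin{equation}\label{cramer}
\widehat A(\theta)\widehat B(-\theta)=1
\end{equation}
has a real root $\theta\neq0$. By convexity this root is unique and has
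the sign of $1-\rho$. If $\rho=1$ we put $\theta=0$. The
Cram\'er--Lundberg rate and the \emph{natural scale} are
\[
\varphi=\widehat A(\theta),\qquad
s(x)=\frac{\varphi^{-x}-1}{\varphi^{-1}-1},
\]
with $s(x)=x$ when $\rho=1$. The function $s$ is increasing, $s(0)=0$,
$s(1)=1$, and
\begin{equation}\label{add}
s(x+y)=s(x)+\varphi^{-x}s(y).
\end{equation}

Let $\{Z_n\}$ be the Galton--Watson process with $Z_0=1$ and offspring
generating function $1/(1+\varphi-\varphi z)$. It embeds in a linear
birth-and-death process \cite{H}, so $Z_t$ is defined for all real
$t\ge0$. We have $\E[Z_t]=\varphi^t$ and
\begin{equation}\label{lawZ}
\Prob[Z_t\ge k]=\frac1{s(t+1)}\Big[\frac{s(t)}{s(t+1)}\Big]^{k-1},
\qquad k\ge1.
\end{equation}

For the $GI/GI/1/n$ queue we prove that, for all $n$,
\begin{equation}\label{table}
\begin{array}{c|cc}
 & B\text{ NBU} & B\text{ NWU}\\ \hline
A\text{ NBU} & s(L_n)\le_{icx}s(Z_{n+1}) & s(L_n)\le_{icv}s(Z_{n+1})\\
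A\text{ NWU} & s(L_n)\ge_{icv}s(Z_{n+1}) & s(L_n)\ge_{icx}s(Z_{n+1})
\end{array}
\end{equation}
The diagonal cases are not covered by \cite{A06}, unless one of the
distributions is exponential. When both distributions are NBU, we also
bound the whole tail of $L_n$ from both sides, which shows that
$\E[L_n]$ is of exact order $\varphi^n$.

For the $M/GI/1/n$ queue with NBU service times, the losses interlace
the generations:
\begin{equation}\label{interlace}
s(Z_n)\le_{cx}s(L_n)\le_{cx}s(Z_{n+1}).
\end{equation}
The position of $L_n$ among the generations has a limit, and no ageing
assumption is needed for this. If arrivals are Poisson and
$\widehat B(-u)<\infty$ for some $u>\max(\theta,0)$, then there are an
explicit $c$ and some $\delta<1$ such that, for all large $n$,
\begin{equation}\label{squeeze}
s(Z_{n+c-\delta^n})\le_{cx}s(L_n)\le_{cx}s(Z_{n+c+\delta^n}).
\end{equation}
At load 1, $c=\E[\chi^3]/(3\E[\chi]\E[\chi^2])$. For instance, the
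losses of a large $M/D/1/n$ queue at load 1 correspond to generation
$n+\frac13$.

For the $GI/M/1/n$ queue with NBU (NWU) interarrival times we obtain
$L_n\le_{st}Z_{n+1}$ ($L_n\ge_{st}Z_{n+1}$). Together with \cite{A01},
this places $L_n$ between two classical processes.

The closest results after \cite{A01,A06} are the following. For Poisson
arrivals and $\rho=1$, $\E[L_n]=1$ for all $n$ \cite{A97,R}. Wolff
\cite{W} showed that at this load $\E[L_n]\le1$ ($\ge1$) for NBUE (NWUE)
arrivals. Pek\"oz, Righter and Xia \cite{PRX} showed that for Poisson
arrivals $L_n$ increases with $n$, in the convex order if $\rho=1$ and
in the increasing convex order if $\rho>1$. Asymptotics of $\E[L_n]$ are
surveyed in \cite{A10}, and martingale bounds for stationary
finite-buffer queues are given in \cite{CPR}.

Our method combines known ideas. The martingale is Kingman's \cite{K},
and at load 1 it reduces to Wolff's use of Wald's identity. Bounding an
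overshoot by residual lifetimes goes back to Ross \cite{Ro}, and
Meilijson \cite{M} used such bounds for the maximum of a random walk
before a drawdown. Stopping the martingale at each loss gives a
barycentre relation like that of Az\'ema and Yor \cite{AY}. The constant
$c$ is a boundary correction in the spirit of Siegmund \cite{Si}.

The rest of the paper has three sections. Section \ref{sect:2} proves a
general inequality that contains \eqref{table}. Section \ref{sect:3}
treats Poisson arrivals and proves \eqref{interlace} and
\eqref{squeeze}. Section \ref{sect:4} treats exponential service times.

\section{Convex and concave inequalities for $GI/GI/1/n$
queues}\label{sect:2}

Neither $L_n$ nor $\varphi$ depends on the unit of time. We choose this
unit so that $\varphi=\e^{-\theta}$ if $\rho\ne1$, and so that
$\lambda=\mu=1$ if $\rho=1$. Then \eqref{cramer} gives
\begin{equation}\label{centred}
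\E[s(\chi-1)]=\E[s(1-\tau)]=0.
\end{equation}
Define the nonnegative functions $\alpha(y)$, $y>0$, and $\beta(y)$,
$y\ge0$, by
\[
s(-\alpha(y))=\E[s(y-\tau)\mid\tau\ge y],\qquad
s(\beta(y))=\E[s(\chi-y)\mid\chi>y],
\]
wherever the conditions have positive probability. They are mean
residual lifetimes measured in the natural scale.

By \eqref{add} and \eqref{centred}, $\E[s(-\tau)]=s(-1)$ and
$\E[s(\chi)]=s(1)$. Hence $\alpha\le1$ ($\alpha\ge1$) if $A$ is NBU
(NWU), and $\beta\le1$ ($\beta\ge1$) if $B$ is NBU (NWU). At load 1 the
classes NBUE (NWUE) are enough for these inequalities.

\begin{thm}\label{th-main}
Let $a,b\ge0$ and $t=n+a+b-1\ge0$. Let $\psi$ be a nondecreasing
function on $[0,s(\infty))$ with $\psi(0)=0$. Then
\[
\E[\psi(s(L_n))]\le s(a)\E[\psi(s(Z_t))]\quad
\Big(\E[\psi(s(L_n))]\ge s(a)\E[\psi(s(Z_t))]\Big)
\]
in each of the following cases:

(i) $\psi$ is convex, and $\alpha\le a$, $\beta\le b$
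($\alpha\ge a$, $\beta\ge b$);

(ii) $\psi$ is concave, and $\alpha\le a$, $\beta\ge b$
($\alpha\ge a$, $\beta\le b$).
\end{thm}

The proof rests on two identities. Let a busy period start at time 0,
and write $L=L_n$. Let $U$ be the time from the last arrival of the busy
period, admitted or lost, to its end. On $\{L\ge k\}$, let $V_k$ be the
elapsed service time at the $k$th loss.

\begin{lem}\label{lem-id}
The busy period is finite with probability 1. For all real $a$ and all
$k\ge1$,
\begin{align}
\E[s(L+a-\alpha(U))]&=s(a),\label{id1}\\
\E[s(L+a-\alpha(U));L\ge k]&=\E[s(k-1+n+a+\beta(V_k));L\ge k].
\label{id2}
\end{align}
\end{lem}

\textit{Proof}. We read the interarrival times $\tau_1,\tau_2,\ldots$
and the successive service times $\chi_1,\chi_2,\ldots$ one at a time.
Suppose that after $m$ steps we have read $i$ interarrival times and $j$
service times. Put
\[
D_m=\sum_{l=1}^j\chi_l-\sum_{l=1}^i\tau_l,\qquad Y_m=1+i-j+D_m.
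\]
At the next step we read $\tau_{i+1}$ if $D_m>0$, and $\chi_{j+1}$
otherwise. Thus $Y_0=1$, and each step adds to $Y_m$ a fresh copy of
$1-\tau$ or of $\chi-1$. By \eqref{add} and \eqref{centred}, $s(Y_m)$ is
a martingale.

While the busy period lasts, each step $m\ge2$ determines one event of
the queue. If $D_m>0$, it is the $i$th arrival after time 0, and $D_m$
is the residual service time. Otherwise it is the $j$th departure, and
$-D_m$ is the residual interarrival time. Let $N$ be the step at which
the busy period ends.

We first show that $\E[N]<\infty$. Choose $x_1<x_2$ with
$\Prob[\chi\le x_1]>0$ and $\Prob[\tau\ge x_2]>0$, and an integer $l$
with $l>n+1+lx_1/x_2$. After any departure, there is a fixed positive
probability that the next $l$ unread service times are at most $x_1$ and
the next $l$ unread interarrival times are at least $x_2$. In that case
at most $n$ customers are present, and at most $1+lx_1/x_2$ arrive in
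the next $lx_1$ units of time. So the busy period ends within $l$
services, and the number of services has a geometrically bounded tail.
Given the past, the mean number of arrivals during a service is at most
$1+\E[M(\chi)]<\infty$, where $M$ is the renewal function of $A$. Hence
$\E[N]<\infty$. The same argument gives $N<\infty$ almost surely if $A$
and $B$ are replaced by equivalent distributions.

The martingale stopped at $N$ is uniformly integrable. For $\rho=1$ this
holds because $\E[N]<\infty$ and the increments have bounded conditional
absolute means. For $\rho\neq1$, $\varphi^{1-Y_m}$ is the likelihood
ratio of the first $m$ steps for the law $\widetilde\Prob$ under which
$A$ and $B$ are replaced by $\varphi^{x-1}\mathrm{d}A(x)$ and
$\varphi^{1-x}\mathrm{d}B(x)$. Therefore
$\E[\varphi^{1-Y_N}]=\widetilde\Prob[N<\infty]=1$, which gives the
claim. By \eqref{add}, the same is true of the martingale $s(Y_m+a-1)$,
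whose initial value is $s(a)$.

At step $N$, $i$ customers have arrived, counting the initial one, and
$j$ have been served. So $i-j=L$ and $Y_N=L+1-(\tau_i-U)$. At the step
$N_k$ of the $k$th loss, $i+1$ customers have arrived, $j-1$ have been
served and $n+1$ are present. So $1+i-j=n+k$ and
$Y_{N_k}=n+k+(\chi_j-V_k)$. Optional stopping gives
\begin{align*}
\E[s(Y_N+a-1)]&=s(a),\\
\E[s(Y_N+a-1);L\ge k]&=\E[s(Y_{N_k}+a-1);L\ge k].
\end{align*}

Finally, fix $i$ and $j$. The event that the busy period ends with these
indices involves $\tau_i$ only through the condition $\tau_i\ge U$,
where $U$ is a function of the other variables. Integrating over
$\tau_i$ and using \eqref{add}, we may replace $\tau_i-U$ by
$\alpha(U)$. Likewise, the event that the $k$th loss occurs with indices
$i,j$ involves $\chi_j$ only through $\chi_j>V_k$, so we may replace
$\chi_j-V_k$ by $\beta(V_k)$. \ \ \ $\diamondsuit$

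\medskip

\textit{Proof of Theorem \ref{th-main}}. Put $p_k=\Prob[L\ge k]$. Since
$s(j)-s(j-1)=\varphi^{1-j}$, we have
\begin{align*}
H_k&:=\E[s(L)-s(k-1);L\ge k]=\sum_{j\ge k}\varphi^{1-j}p_j,\\
G_k&:=\E[s(\min(L,k))]=\sum_{j=1}^k\varphi^{1-j}p_j.
\end{align*}
Also put
\[
q_t=1-\frac1{s(t+1)}=\frac{s(t)}{\varphi\,s(t+1)}\in[0,1).
\]
By \eqref{lawZ}, the quantities corresponding to $H_k$ and $G_k$ for
$Z_t$ are $q_t^{k-1}$ and $1-q_t^k$.

Let $m_k\ge0$ be the slope of the chord of $\psi$ over $[s(k-1),s(k)]$.
Then $\E[\psi(s(L))]=\sum_km_k\varphi^{1-k}p_k$. If $\psi$ is convex,
the $m_k$ increase, and this sum is a nonnegative combination of the
$H_k$. If $\psi$ is concave, it is a nonnegative combination of the
$G_k$ and their limit. So it suffices to compare the $H_k$ in case (i)
and the $G_k$ in case (ii).

(i) Let $\alpha\le a$ and $\beta\le b$. Then \eqref{id1} gives
$H_1\le s(a)$, and \eqref{id2} gives $\E[s(L);L\ge k]\le p_ks(k+t)$.
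Subtracting $p_ks(k-1)$ and using \eqref{add}, we get
\[
H_k\le \varphi^{1-k}p_k\,s(t+1)=s(t+1)(H_k-H_{k+1}).
\]
If $\alpha\ge a$ and $\beta\ge b$, the inequalities are reversed. (If
$H_1=\infty$ in that case, then all $H_k$ are infinite and there is
nothing to prove.) Thus
\begin{equation}\label{ratio}
H_{k+1}\le q_tH_k\quad\big(H_{k+1}\ge q_tH_k\big),
\end{equation}
and so $H_k\le s(a)q_t^{k-1}$ ($H_k\ge s(a)q_t^{k-1}$).

(ii) Let $\alpha\le a$ and $\beta\ge b$. Splitting \eqref{id1} according
to whether $L<k$, and using \eqref{id2}, we obtain
\[
s(a)\ge\E[s(L);L<k]+p_ks(k+t)=G_{k-1}+s(t+1)(G_k-G_{k-1}).
\]
That is, $s(a)-G_k\ge q_t(s(a)-G_{k-1})$. Since $G_0=0$, it follows that
$G_k\le s(a)(1-q_t^k)$. If $\alpha\ge a$ and $\beta\le b$, every
inequality is reversed. \ \ \ $\diamondsuit$

\begin{cor}\label{cor-table}
The four inequalities \eqref{table} hold. If $A$ is NBU (NWU) and $B$ is
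arbitrary, then
\[
s(L_n)\le_{icv}s(Z_n)\quad\Big(s(L_n)\ge_{icx}s(Z_n)\Big).
\]
\end{cor}

\textit{Proof}. Take $a=b=1$ for the first statement, and $a=1$, $b=0$
for the second. \ \ \ $\diamondsuit$

\medskip

At load 1 the second statement needs only NBUE (NWUE), and taking
expectations gives Wolff's inequalities. In general, the inverse of $s$
is concave for $\rho\le1$ and convex for $\rho\ge1$. So \eqref{table}
yields $\E[L_n]\le\varphi^{n+1}$ when $A$ is NBU and either $\rho\le1$
and $B$ is NWU, or $\rho\ge1$ and $B$ is NBU. Interchanging NBU and NWU
reverses this inequality.

For the next corollary put
\[
\kappa=\E[s(\chi-\tau);\chi>\tau]=-\E[s(\chi-\tau);\chi\le\tau]>0.
\]
The two expressions agree because $\E[s(\chi-\tau)]=0$.

\begin{cor}\label{cor-tail}
If $A$ and $B$ are both NBU, then for all $n\ge1$ and $k\ge1$,
\[
\frac{\kappa}{s(3)}\,\Prob[Z_{n-1}\ge k]\le\Prob[L_n\ge k]\le
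s(3)\,\Prob[Z_{n+1}\ge k].
\]
In particular, $\E[L_n]/\varphi^n$ is bounded away from zero and
infinity.
\end{cor}

\textit{Proof}. On $\{\tau_1\ge\chi_1\}$ we have $L=0$ and $U=\chi_1$.
This event contributes $-\kappa$ to the left side of \eqref{id1} with
$a=0$. Therefore, for any $A$ and $B$,
\begin{equation}\label{kappa}
\E[s(L-\alpha(U));\tau_1<\chi_1]=\kappa.
\end{equation}
Hence $H_1\ge\kappa$. Under the present assumptions we also have
$H_1\le1$. Applying \eqref{ratio} with $a=b=0$ and with $a=b=1$ gives
$\kappa q_{n-1}^{k-1}\le H_k\le q_{n+1}^{k-1}$ and
\[
\frac{H_k}{s(n+2)}\le\varphi^{1-k}p_k\le\frac{H_k}{s(n)}.
\]
It remains to use \eqref{lawZ} and the bound
$s(n+2)/s(n)=\varphi^{-2}+s(2)/s(n)\le s(3)$. \ \ \ $\diamondsuit$

\section{Sharper inequalities for $M/GI/1/n$ queues}\label{sect:3}

In this section $A(x)=1-\e^{-\lambda x}$. Then $\alpha\equiv1$, and
\eqref{id1} becomes
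\[
H_1=\E[s(L_n)]=1\quad\text{for all }n.
\]
This is the form taken at an arbitrary load by the identity
$\E[L_n]=1$. Note that $s(Z_t)$ also has mean 1. Since $q_t$ is strictly
increasing, $s(Z_t)$ increases strictly with $t$ in the convex order.

\subsection{Two consecutive generations}

\begin{thm}\label{th-inter}
For every $B$ and every $n\ge0$ we have $s(Z_n)\le_{cx}s(L_n)$. If $B$
is NBU (NWU), then
\[
s(L_n)\le_{cx}s(Z_{n+1})\quad\Big(s(L_n)\ge_{cx}s(Z_{n+1})\Big).
\]
\end{thm}

\textit{Proof}. Apply Theorem \ref{th-main}(i) with $a=1$, and with
$b=0$ or $b=1$. When the means are equal, the increasing convex order is
the convex order. \ \ \ $\diamondsuit$

\medskip

Let $B$ be NBU, and let $L_n'$ refer to any other $M/GI/1/n$ queue with
the same $\varphi$. The theorem gives
\[
s(L_n)\le_{cx}s(Z_{n+1})\le_{cx}s(L'_{n+1}).
\]
So, for NBU service times, the convex monotonicity in $n$ found in
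\cite{PRX} survives an arbitrary change of the service time distribution
in the larger system, as long as $\varphi$ is kept fixed. Also,
$\E[L_n]$ lies between $\varphi^n$ and $\varphi^{n+1}$, and at load 1 we
have $2n\le\mathrm{Var}[L_n]\le2n+2$.

\subsection{The limiting generation}

\begin{thm}\label{th-limit}
Assume that $\widehat B(-u)<\infty$ for some $u>\max(\theta,0)$. Define
$c$ by
\[
\varphi^{-c}=\frac{\lambda\E[\chi\e^{\theta\chi}]-1}{1-\rho}
\quad\text{if }\rho\ne1,\qquad
c=\frac{\E[\chi^3]}{3\E[\chi]\E[\chi^2]}\quad\text{if }\rho=1.
\]
Then there are $\delta\in(0,1)$ and $n_0$, depending on $\lambda$ and
$B$, such that
\[
s(Z_{n+c-\delta^n})\le_{cx}s(L_n)\le_{cx}s(Z_{n+c+\delta^n})
\quad\text{for all }n\ge n_0.
\]
\end{thm}

Let $g(z)=\widehat B(\lambda-\lambda z)=\sum_j\pi_jz^j$ be the
generating function of the number of arrivals during a service, and let
$h_n(z)=\E[z^{L_n}]$. Define $W(i)$ and $\Phi_n$ by
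\[
\sum_{i\ge0}W(i)z^i=\frac1{g(z)-z},\qquad
\Phi_n(z)=\sum_{i\ge0}W(n+i)z^i
\]
for small $|z|$, and put $W(i)=0$ for $i<0$. The following lemma is a
case of Proposition 25 and formula (18) of Avram and Vidmar \cite{AV}.
We include a short proof.

\begin{lem}\label{lem-pgf}
For $n\ge1$ and $0<z\le1$,
\begin{equation}\label{pgf}
h_n(z)-z=\frac{W(n-1)\,z^n\,(g(z)-z)}
{1-(g(z)-z)\sum_{i<n}W(i)z^i}.
\end{equation}
For small $z$ the right side equals $W(n-1)/\Phi_n(z)$.
\end{lem}

\textit{Proof}. For $0\le y<n$, let $F(y)$ be the generating function of
the number of further losses in the busy period when a service starts
with $n-y$ customers in the system. Put $F(n)=1$, and
$F(y)=z^{-y}F(0)$ for $y<0$. Then $h_n(z)=F(n-1)$ and
\[
F(y)=\sum_j\pi_jF(y+1-j),\qquad0\le y<n.
\]
Since $\pi_0>0$, these equations determine $F$ from $F(0)$. Consider
\[
v(y)=z^{-y}-(g(z)-z)\sum_{l\ge1}W(y-l)z^{-l}.
\]
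By the definition of $W$, the difference $\sum_j\pi_jW(i+1-j)-W(i)$ is 1
for $i=-1$ and 0 otherwise. It follows that $v$ satisfies the same
equations as $F$. Moreover, $v(y)=z^{-y}$ for $y\le0$. Hence $F=F(0)v$
and $h_n(z)=v(n-1)/v(n)$. As $v(n-1)-zv(n)=(g(z)-z)W(n-1)$, this is
\eqref{pgf}. For small $z$ the denominator in \eqref{pgf} equals
$(g(z)-z)z^n\Phi_n(z)$. \ \ \ $\diamondsuit$

\medskip

\textit{Proof of Theorem \ref{th-limit}}. We show that, for large $n$,
the ratio $H_{k+1}/H_k$ is exponentially close to $q_{n+c}$, uniformly
in $k$.

\emph{Step 1: the sequence $W$.} Put
$\omega=1/\varphi=1+\theta/\lambda$, $r_0=\min(1,\omega)$ and
$r_1=\max(1,\omega)$. Then $g(\omega)=\omega$, and the radius of
convergence of $g$ exceeds $r_1$. Write
\[
g(z)-z=(r_0-z)(1-d(z)),\qquad d(z)=\frac{g(z)-g(r_0)}{z-r_0}.
\]
All Taylor coefficients of $d$ are positive, and $d(r_1)=1$. So $r_1$ is
a simple zero of $1-d$, and it is the only zero in $|z|\le r_1$.
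Consequently
\[
K(z)=\frac{(1-z)(1-\varphi z)}{g(z)-z}=\sum_{i\ge0}K_iz^i
\]
is analytic on a closed disc $|z|\le R$ with $R>r_1$, and
$K_i=O(R^{-i})$.

Subtracting from $K(z)/[(1-z)(1-\varphi z)]$ its principal parts at 1
and $\omega$, we get $W(i)=W_0(i)+O(R^{-i})$, where
\[
W_0(i)=\frac{K(1)-K(\omega)\varphi^{i+1}}{1-\varphi}\quad(\rho\ne1),
\qquad W_0(i)=K(1)(i+1)-K'(1)\quad(\rho=1).
\]
If $\rho\ne1$, then $K(1)=(1-\varphi)/(1-\rho)$ and
$K(\omega)=(1-\varphi)/(g'(\omega)-1)$. Both are positive, and
$K(\omega)/K(1)=\varphi^c$. If $\rho=1$, then $K(1)=2/g''(1)$ and
$-K'(1)/K(1)=g'''(1)/(3g''(1))=c$. In both cases
\[
W_0(i)=K(1)\varphi^{i+c}s(i+1+c).
\]
Thus $W_0(n-1)=q_{n+c}W_0(n)$ for large $n$, and
\begin{equation}\label{Wratio}
W(n-1)=q_{n+c}W(n)+O(R^{-n}).
\end{equation}

\emph{Step 2: a recurrence for $H_k$.} We have $H_1=1$ and
$p_k=\varphi^{k-1}(H_k-H_{k+1})$. Therefore
\[
\frac{h_n(z)-z}{1-z}=1-\sum_{k\ge1}p_kz^{k-1}
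=(1-\varphi z)\sum_{k\ge1}H_{k+1}(\varphi z)^{k-1}.
\]
Since $K_i=W(i)-(1+\varphi)W(i-1)+\varphi W(i-2)$, we also have
\[
(1-z)(1-\varphi z)\Phi_n(z)=W(n)-\varphi W(n-1)z+\sum_{i\ge1}K_{n+i}z^i.
\]
By Lemma \ref{lem-pgf}, the product of the last series and
$\sum_{k\ge1}H_{k+1}(\varphi z)^{k-1}$ is the constant $W(n-1)$.
Comparing coefficients gives
\begin{equation}\label{rec}
W(n)H_{k+1}=W(n-1)H_k-\sum_{i=1}^{k-1}K_{n+i}\,\omega^iH_{k+1-i},
\qquad k\ge1.
\end{equation}

\emph{Step 3: a uniform estimate.} By \eqref{ratio} with $a=1$ and
$b=0$, all $H_k$ are positive and $H_{k+1-i}\le q_n^{1-i}H_k$. Moreover,
$\omega/q_n=s(n+1)/s(n)\to r_1<R$. So, for large $n$, the sum in
\eqref{rec} is $O(R^{-n})H_k$, uniformly in $k$. With \eqref{Wratio}
this yields
\[
\sup_{k\ge1}\Big|\frac{H_{k+1}}{H_k}-q_{n+c}\Big|
=O\Big(\frac{R^{-n}}{W(n)}\Big).
\]
The derivative of $q_t$ in $t$ is $s'(t+1)/s(t+1)^2$. For
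$|t-n-c|\le1$, its product with $W(n)$ is of exact order $r_1^{-n}$,
$1/n$ or 1, according as $\rho<1$, $\rho=1$ or $\rho>1$. Hence, for any
$\delta\in(r_1/R,1)$ and all large $n$,
\[
q_{n+c-\delta^n}\le\frac{H_{k+1}}{H_k}\le q_{n+c+\delta^n}
\quad\text{for all }k\ge1.
\]
Multiplying these inequalities and using $H_1=1$, we conclude as in the
proofs of Theorems \ref{th-main} and \ref{th-inter}. \ \ \
$\diamondsuit$

\begin{cor}\label{cor-order}
Suppose that two queues satisfy the assumptions of Theorem
\ref{th-limit}, have the same $\varphi$, and have constants $c<c'$. Then
$s(L_n)\le_{cx}s(L_n')$ for all large $n$. In particular, at load 1, if
$B$ has a finite exponential moment, then for all large $n$ its losses
dominate those of the $M/D/1/n$ queue at load 1 in the convex order.
\end{cor}

\textit{Proof}. For large $n$, the upper index in Theorem \ref{th-limit}
for the first queue is below the lower index for the second. At load 1,
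$\E[\chi^3]\E[\chi]\ge\E[\chi^2]^2$ and $\E[\chi^2]\ge\E[\chi]^2$. So
$c\ge\frac13$, with equality only for constant $\chi$. \ \ \
$\diamondsuit$

\begin{rem}\rm
The indices in \eqref{interlace} are the best possible over NBU service
times and all loads. The upper one is attained by the $M/M/1/n$ queue.
For constant service times we have $\chi=1$ and
$\lambda=\theta/(\e^\theta-1)$ in our unit of time. Then
$\e^{\theta c}=(\lambda\e^\theta-1)/(1-\lambda)\sim\theta$ as
$\theta\to\infty$, that is, as $\rho\to0$. Hence $c\to0$, and $n$ cannot
be replaced by $n+\varepsilon$ for any $\varepsilon>0$.
\end{rem}

\begin{rem}\rm
Less variable service times can give more variable losses. Let
$\lambda=1$ and let $\chi$ be exponential with mean 1. On the event
$\{\chi\le1\}$, replace $\chi$ by $m=\E[\chi\mid\chi\le1]$. The new
service time is smaller in the convex order. The second moment falls by
$\Delta=\E[(\chi-m)^2;\chi\le1]$, and the third by
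$\E[(\chi-m)^2(\chi+2m);\chi\le1]<3\Delta$. So
$c>(6-3\Delta)/(3(2-\Delta))=1$. For large $n$, the losses are therefore
strictly larger in the convex order than those of the $M/M/1/n$ queue.
\end{rem}

\subsection{Failure of the usual stochastic order}

At load 1 we have $\E[L_n]=1$, so a Galton--Watson process has the right
rate only if it is critical. The next theorem shows that no choice of
the offspring law then gives a bound in the usual stochastic order,
except in the Markovian case.

\begin{thm}\label{th-nogo}
Let $\rho=1$, and let $\{X_n\}$ be any Galton--Watson process with
$X_0=1$ and offspring mean 1. If for every $n\ge0$ either
$L_n\le_{st}X_{n+1}$ or $L_n\ge_{st}X_{n+1}$, then $B$ is exponential.
\end{thm}

\textit{Proof}. Stochastically ordered variables with equal finite means
have the same law. So the offspring generating function is $h_0=g$, and
$h_n$ is the $(n+1)$-fold iterate $g_{n+1}$ of $g$. Since $g_m'(1)=1$,
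the mean value theorem gives
\[
\frac{g_{m+1}(z)-g_m(z)}{g(z)-z}\to1\quad\text{as }z\uparrow1.
\]
Hence $(h_n(z)-z)/(g(z)-z)\to n+1$. By \eqref{pgf}, this limit is
$W(n-1)$. Thus $W(i)=i+2$ for all $i\ge0$, that is,
$1/(g(z)-z)=(2-z)/(1-z)^2$. This gives $g(z)=1/(2-z)$, so $B$ is
exponential. \ \ \ $\diamondsuit$

\section{Stochastic inequalities for the $GI/M/1/n$ loss
system}\label{sect:4}

Now let $B(x)=1-\e^{-\mu x}$. Then $\beta\equiv1$, and for $\rho\neq1$
the rate $\varphi$ is the root other than 1 of
$z=\widehat A(\mu-\mu z)$. Here the usual stochastic order is available,
and no change of scale is needed.

\begin{thm}\label{th-gim}
If $A$ is NBU (NWU), then for all $n\ge0$
\[
L_n\le_{st}Z_{n+1}\quad\Big(L_n\ge_{st}Z_{n+1}\Big).
\]
For arbitrary $A$ and all $n\ge0$, $k\ge1$,
\[
\Prob[L_n\ge k]\ge\widehat A(\mu)\Prob[Z_n\ge k].
\]
\end{thm}

\textit{Proof}. The system regenerates at each loss. So
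$p_k=p_1\gamma^{k-1}$ for some $\gamma\in(0,1)$, with $p_1>0$. Either
$\gamma\ge\varphi$ and all $H_k$ are infinite, or
$H_{k+1}=(\gamma/\varphi)H_k$. Apply \eqref{ratio} with $b=1$, recalling
that $q_t<1$ and that $H_1$ is finite when $\alpha\le a$. We find that
$\alpha\le a$ ($\alpha\ge a$) implies
\begin{equation}\label{gamma}
\gamma\le\frac{s(n+a)}{s(n+a+1)}\quad
\Big(\gamma\ge\frac{s(n+a)}{s(n+a+1)}\Big).
\end{equation}

Let $A$ be NBU (NWU), and take $a=b=1$. Since $G_1=p_1$, Theorem
\ref{th-main}(ii) gives $p_1\le1/s(n+2)$ ($p_1\ge1/s(n+2)$). Together
with \eqref{gamma} and \eqref{lawZ}, this proves the first statement.

For arbitrary $A$, take $a=0$. The integrand in \eqref{kappa} is
nonpositive on $\{L=0\}$, and $\{L\ge1\}\subset\{\tau_1<\chi_1\}$. Hence
\eqref{id2} with $k=1$ gives
\[
p_1s(n+1)=\E[s(L-\alpha(U));L\ge1]\ge\kappa.
\]
Because $\chi$ is exponential,
$\kappa=\Prob[\chi>\tau]\,\E[s(\chi)]=\widehat A(\mu)$. Now use the
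lower bound in \eqref{gamma} with $a=0$, and \eqref{lawZ}. \ \ \
$\diamondsuit$

\medskip

Let $\{X_n\}$ be the Galton--Watson process with $X_0=1$ and offspring
generating function $(1-\widehat A(\mu))/(1-z\widehat A(\mu))$. Abramov
\cite{A01} proved that $L_n\ge_{st}X_{n+1}$ ($L_n\le_{st}X_{n+1}$) when
$A$ is NBU (NWU). Combining this with Theorem \ref{th-gim}, we obtain
two-sided bounds by classical processes.

\begin{cor}
If $A$ is NBU (NWU), then
\[
X_{n+1}\le_{st}L_n\le_{st}Z_{n+1}\quad
\Big(Z_{n+1}\le_{st}L_n\le_{st}X_{n+1}\Big).
\]
\end{cor}

Compared with the two-sided inequality of \cite{A06}, the classes IHR
(DHR) are enlarged to NBU (NWU), and loads above 1 are allowed under
Cram\'er's condition. The non-classical process is replaced by a
classical one with the same means and the explicit law \eqref{lawZ}.

Finally, for NBU interarrival times Theorem \ref{th-gim} gives
\[
\widehat A(\mu)\,\varphi^{n}\le\E[L_n]\le\varphi^{n+1}.
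\]
So no Galton--Watson process with offspring mean below $\varphi$ can
replace $\{Z_n\}$ in the upper bound.

\end{document}
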